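\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\title{Dimension-free Finite Sample Guarantees for Monotone Chance Constraints with Independent Marginals using Bayesian Credible Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian treatments of chance constraints certify feasibility with high posterior probability. In high dimension such a certificate can be wrong for nearly every sample. We show that a fixed amount of pessimistic prior mass prevents this. Suppose that the random parameter has independent components with arbitrary unknown laws, and that the constraint is fixed in advance and monotone in each component. Give each marginal a Dirichlet prior consisting of mass $s>64$ at its worst-case value. We prove that the posterior $(1-\alpha)$-quantile of the violation probability falls below the true violation probability with sampling probability at most $s^{\sqrt s}\alpha^{1-8/\sqrt s}$. The bound does not depend on the dimension, the sample sizes, the marginals or the constraint. Its exponent tends to the optimal value one as $s$ grows, although its constant is large. Under the same assumptions, a highest posterior density ambiguity set of dimension-free radius also gives a finite sample guarantee. For known bounded supports, either result calibrates any prespecified finite nested family of convex uncertainty sets. The selected set then implies the chance constraint for all concave constraints and all decisions simultaneously.
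\end{abstract}

\section{Introduction}
Robust constraints are widely used as substitutes for chance constraints. Let $\tilde\xi\in\mathbb R^d$ be a random parameter with law $\PP^c$ and let $x$ be a decision. One looks for an uncertainty set $\Xi$ with the property
\begin{equation}\label{eq:imply}
g(\xi,x)\le0\ \ \forall\xi\in\Xi\qquad\Longrightarrow\qquad \PP^c\big(g(\tilde\xi,x)\le0\big)\ge1-\epsilon .
\end{equation}
When $\PP^c$ is known only through data, \eqref{eq:imply} can be required only with high probability. Bertsimas, Gupta and Kallus \cite{BGK} obtain it by protecting against every distribution in a confidence region. Chen, Ma and Ji \cite{CMJ} use a Bayesian credible region instead. They work out the resulting sets for Dirichlet posteriors, independent marginals and copula models, and report much smaller sets in experiments.

Their proposal leaves two issues open. First, the guarantee in \cite{CMJ} is a posterior probability, while that in \cite{BGK} is a probability over repeated samples. The two can be far apart \cite{BMF}. With independent uniform Dirichlet priors, the coverage of a credible bound can tend to zero as $d$ grows, even for a linear constraint (Proposition \ref{prop:sharp}). Second, the ellipsoid of \cite[Section 2.2]{CMJ} has radius $z_{1-\alpha/2}$ however many parameters there are, so in high dimension its posterior mass is far below $1-\alpha$. Enlarging it, or dividing $\alpha$ among the marginals as in \cite[Section 5.1]{CMJ}, makes the radius grow with the dimension. This suggests the following question. \emph{Can a Bayesian chance constraint carry a finite sample guarantee under repeated sampling with no adjustment of its level or radius for the dimension?}

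The results known to us are of two kinds. The first kind is Bayesian or asymptotic. Gupta \cite{Gupta} shows that posterior guarantees allow ambiguity sets much smaller than credible regions, and Jaiswal, Honnappa and Rao \cite{JHR} prove consistency of Bayesian chance constrained programs. For a fixed number of inputs and sample sizes tending to infinity, likelihood regions with one degree of freedom give confidence limits for monotone systems \cite{MS} and for simulation outputs \cite{LQ}.

The second kind holds in finite samples but concerns linear functionals. For one Bernoulli parameter, a beta posterior gives the Clopper--Pearson bound \cite{CP}. For one bounded mean, the Dirichlet posterior with one extra worst-case observation is valid. This follows from the recent proof of Gaffke's conjecture by Vlassis and Thomas \cite{VT}; see also \cite{Ming}. Taraldsen \cite{Tar} proves validity for linear combinations of normal means, and combinations of two one-sample bounds are studied in \cite{FPB}. The violation probability of a chance constraint is a polynomial of degree up to $d$ in the unknown marginals, in general neither convex nor concave, so these results do not apply to it.

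We answer the question for independent marginals and monotone constraints, with no parametric assumption. This class contains every individual linear chance constraint, joint constraints with random right-hand sides, and the failure event of every coherent system. Each marginal receives prior mass $s$ at its worst-case value, as in the imprecise Dirichlet model \cite{Walley,TS}. We prove the following.
\begin{itemize}
\item For $s>64$ and a fixed decision, the credible bound at level $1-\alpha$ fails with probability at most $s^{\sqrt s}\alpha^{1-8/\sqrt s}$ (Theorem \ref{thm:main}). The prior need not depend on $\alpha$, on $d$ or on the sample sizes. The exponent cannot exceed one, and no dimension-free guarantee exists for $s<1$.
\item For $s>9$ and a fixed decision, the worst case over a highest posterior density set of log-density radius $R$ fails with probability exponentially small in $R$, uniformly in the dimension (Theorem \ref{thm:amb}).
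\item For known bounded supports, both results select from a prespecified nested family an uncertainty set that satisfies \eqref{eq:imply} for all concave $g$ and all $x$, including decisions computed from the data (Theorem \ref{thm:set}).
\end{itemize}
We do not prove coverage of exactly $1-\alpha$, and our constants are too large for direct use at conventional confidence levels.

The proof has three parts. We condition on the event that the sample is misleading, and find a cheap reweighting of the observations that removes the resulting bias. We then show that the prior mass prevents the posterior violation probability from having a heavy upper tail. Together, these facts bound the error probability when the size of the posterior fluctuations is given. Finally, Harris' inequality shows that only $O(\ln(1/\alpha))$ sizes matter, whatever the dimension and the sample sizes.

Products, quotients, minima and inequalities between vectors are componentwise. We write $a_+=\max(a,0)$ and $a_-=(-a)_+$. The symbols $\Pr$ and $\E$ refer to the sample and to auxiliary random variables, and $\Pi$ denotes the posterior. The support function of $\Xi$ is $\delta^*(v|\Xi)$.

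Section 2 sets up the model and the tools. Sections 3 and 4 treat credible bounds and ambiguity sets. Section 5 constructs the uncertainty set, Section 6 discusses accuracy and applications, and Section 7 concludes.

\section{Prerequisites}
\begin{assumption}\label{a1}
The components $\tilde\xi_1,\dots,\tilde\xi_d$ are independent real random variables with unknown laws $\PP^c_i$, and $\tilde\xi_i\le b_i$ for a known $b_i\in(-\infty,\infty]$. We observe $N_i\ge1$ draws from $\PP_i^c$. All $n=\sum_iN_i$ observations are independent.
\end{assumption}

\begin{assumption}\label{a2}
The function $\varphi:\prod_i(-\infty,b_i]\to[0,1]$ is Borel, is nondecreasing in each component, and does not depend on the sample.
\end{assumption}

For a product law $\PP$ put $\Psi(\PP)=\int\varphi\,d\PP$, and let $p=\Psi(\PP^c)$. The main case is $\varphi=\mathbb I\{g(\cdot,x)>0\}$ for a fixed $x$, extended to infinite arguments by monotone limits. Then $p$ is the true violation probability. Components in which $g$ decreases are handled by a change of sign.

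\subsection{Posterior Distribution and Credible Bound}
Let $s>0$. The Dirichlet process prior \cite{Ferguson} with base measure $s\delta_{b_i}$ leads, through the usual conjugate update, to the random marginals
\begin{equation}\label{eq:post}
\PP_i=D_{i0}\delta_{b_i}+\sum_{k=1}^{N_i}D_{ik}\delta_{\xi_i^k},\qquad (D_{i0},\dots,D_{iN_i})\sim\mathrm{Dir}(s,1,\dots,1),
\end{equation}
where $\xi_i^k$ are the observations and the $d$ weight vectors are independent. We take \eqref{eq:post} as the definition of the posterior $\Pi$ of $\PP=\bigotimes_i\PP_i$. Among all base measures of mass $s$ on $(-\infty,b_i]$, this choice makes $\Psi(\PP)$ stochastically largest. Define
\[
q_\alpha=\inf\{t:\Pi(\Psi(\PP)>t)\le\alpha\},\qquad K=\Pi(\Psi(\PP)\ge p).
\]
The Bayesian chance constraint is $q_\alpha\le\epsilon$. If the credible bound fails, that is, if $q_\alpha<p$, then $K\le\alpha$.

\subsection{Exponential Coordinates}
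From here through Section 5 we assume $s>1$ and put $\kappa=s-1$. Let $\gamma$ be the law of $n$ independent standard exponential variables.

Sort each sample increasingly. Index the observations by pairs $j=(i,k)$, identified with $1,\dots,n$ in lexicographic order, and set $r_j=N_i-k+1$. For $\lambda\in[0,\infty)^n$, let $\PP^\lambda$ be the product law whose $i$th factor gives mass
\[
(1-e^{-\lambda_{ik}})\exp\Big(-\sum_{l<k}\lambda_{il}\Big)
\]
to the $k$th smallest observation and the remaining mass to $b_i$. The stick-breaking fractions of \eqref{eq:post} are independent $\mathrm{Beta}(1,r_j+\kappa)$ variables. Hence $\Pi$ is the law of $\PP^\lambda$ with $\lambda=V/(r+\kappa)$ and $V\sim\gamma$.

In the proofs we may assume that every $\PP_i^c$ is standard exponential and $b_i=\infty$. Indeed, compose $\varphi$ with the nondecreasing maps that send $t\in(0,\infty)$ to the $(1-e^{-t})$-quantile of $\PP^c_i$ and send $\infty$ to $b_i$. By R\'enyi's representation \cite{Renyi}, the sorted observations are then
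\[
t_{ik}=\sum_{l\le k}U_{il}/r_{il},\qquad U\sim\gamma .
\]
Thus $U$ encodes the data and $V$ encodes the posterior randomness. Write
\[
W(U,\lambda)=\Psi(\PP^\lambda)-p,\qquad W_0(U,V)=W\Big(U,\frac Vr\Big),\qquad W_\kappa(U,V)=W\Big(U,\frac V{r+\kappa}\Big).
\]
These functions are bounded by one in absolute value and nondecreasing in $U$. They are continuous and nonincreasing in the second argument. Moreover,
\[
W_0\le W_\kappa,\qquad K=K(U)=\gamma\{V:W_\kappa(U,V)\ge0\}.
\]
We omit $U$ when it is fixed. The first lemma shows how the prior mass compensates for the lack of concavity.

\begin{lemma}\label{lem:conc}
Let $0\le y'\le y$, $0\le\tau\le1$ and $M\ge\kappa^{-1}\sum_j\big(\sqrt{y_j}-\sqrt{y'_j}\big)^2$. Then
\[
W_\kappa\big((1-\tau)y+\tau y'\big)\ge(1-\tau e^{-M})W_\kappa(y)+\tau e^{-M}W_0(y').
\]
\end{lemma}
\begin{proof}
Let $\pi_j$ be independent Poisson variables with means $\lambda_j$. A draw from $\PP^\lambda$ is obtained by taking, for each $i$, the first $t_{ik}$ with $\pi_{ik}>0$, or $\infty$ if there is none. So $W(\lambda)=\E F(\pi)-p$ for a bounded nonincreasing $F$, and
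\[
-\partial_jW(\lambda)=\E[F(\pi)-F(\pi+e_j)].
\]
It follows that $-e^{\|\lambda\|_1}\partial_jW(\lambda)$ is a power series in $\lambda$ with nonnegative coefficients. In particular it is nondecreasing in $\lambda$.

Now put $\lambda=y/(r+\kappa)$ and $\lambda'=\min(\lambda,y'/r)$. The Cauchy--Schwarz inequality gives
\[
\frac{y_j}{r_j+\kappa}\le\frac{y'_j}{r_j}+\frac{\big(\sqrt{y_j}-\sqrt{y'_j}\big)^2}{\kappa},
\]
so $\|\lambda-\lambda'\|_1\le M$. Let $G(t)=W((1-t)\lambda+t\lambda')$. By the first paragraph, $G'(\tau t)\ge e^{-M}G'(t)\ge0$ for $t\in[0,1]$. Integration yields
\[
G(\tau)-G(0)\ge\tau e^{-M}\big(G(1)-G(0)\big).
\]
Here $G(0)=W_\kappa(y)$ and $G(1)\ge W_0(y')$. Since $y'/(r+\kappa)\le\lambda'$, we also have $W_\kappa((1-\tau)y+\tau y')\ge G(\tau)$.
\end{proof}

We measure the size of a reweighting $w\in(0,\infty)^n$ by
\[
C(w)=\sum_jc(w_j),\qquad c(t)=t-1-\ln t .
\]
We have $c(1-\rho)=\sum_{k\ge2}\rho^k/k$ for $0\le\rho<1$, and $\ln t\le2(\sqrt t-1)$. Hence, for $0\le\tau\le1$,
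\begin{equation}\label{eq:c}
c(1-\rho)\ge\rho^2/2,\qquad c(1-\tau\rho)\le\tau^2c(1-\rho),\qquad c(t)\ge(1-\sqrt t)^2 .
\end{equation}

\begin{lemma}\label{lem:dens}
Let $w\in(0,1]^n$.
\begin{itemize}
\item[(i)] If $V\sim\gamma$, the density $\zeta$ of $wV$ with respect to $\gamma$ satisfies $\|\zeta\|_{L^{1+\theta}(\gamma)}\le e^{\theta C(w)}$ for all $\theta>0$.
\item[(ii)] Consider independent coordinates, the $j$th being exponential with mean $1$ with probability $w_j/2$ and exponential with mean $w_j/(2-w_j)$ otherwise. The $j$th coordinate has mean $w_j$, and the joint density $\zeta$ with respect to $\gamma$ satisfies
\[
\int\zeta^2d\gamma\le e^{3C(w)},\qquad\int\zeta^{-1}d\gamma\le e^{12C(w)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to treat $n=1$. Put $\rho=1-w$.

(i) Direct integration gives $\int\zeta^{1+\theta}d\gamma=w^{-\theta}/(1+\theta\rho)$. Its logarithm is at most $\theta c(w)+\theta^2\rho^2/2\le\theta(1+\theta)c(w)$.

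(ii) The mean is $w/2+w/2$. Put $t=\rho^2/w$. Direct integration gives
\[
\int(\zeta-1)^2d\gamma=\frac{(2-w)^2}{4-3w}\,t\le t .
\]
Since $\zeta\ge w/2$ and $1/w\le t+2$,
\[
\int\zeta^{-1}d\gamma=1+\int\frac{(\zeta-1)^2}{\zeta}\,d\gamma\le1+2t(t+2)\le(1+t)^4 .
\]
Finally, $e^{-\rho}\ge1-\rho+\rho^2/3$ gives $e^{c(w)}\ge1+t/3$, so $1+t\le e^{3c(w)}$.
\end{proof}

\subsection{Conditioning on a Lower Set}
A Borel set $\A\subseteq(0,\infty)^n$ is a \emph{lower set} if its indicator is nonincreasing. Harris' inequality \cite{Harris} states that $\gamma(\A\cap\A')\ge\gamma(\A)\gamma(\A')$ for any two lower sets.

Let $\A$ be a lower set with $\gamma(\A)=e^{-\ell}>0$, and let $X\sim\gamma(\cdot|\A)$. Let $h_j$ be the function of the first $j$ coordinates obtained by integrating the indicator of $\A$ over the others. Given $X_1,\dots,X_{j-1}$, the variable $X_j$ has density $f_j(y)e^{-y}$, where
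\[
f_j(y)=\frac{h_j(X_1,\dots,X_{j-1},y)}{h_{j-1}(X_1,\dots,X_{j-1})}.
\]
The function $f_j$ is nonincreasing, and $\prod_jf_j(X_j)=e^\ell$ almost surely. Put
\begin{equation}\label{eq:w}
S_j(y)=\int_y^\infty f_j(z)e^{-z}dz,\qquad w_j(y)=\frac{S_j(y)}{f_j(y)e^{-y}}\quad\text{when }S_j(y)>0 .
\end{equation}
Monotonicity of $f_j$ gives $0<w_j(y)\le1$. We call $w=(w_j(X_j))_j$ the \emph{weight vector} of $X$. Its $j$th entry is the reciprocal of a conditional hazard rate and depends only on $X_1,\dots,X_j$.

The coupling in the next lemma is Knothe's \cite{Knothe}. The estimates in part (ii) adapt the transportation argument of Talagrand \cite{Tal} and the displacement interpolation of McCann \cite{McCann}.

\begin{lemma}\label{lem:lower}
In this setting the following hold.
\begin{itemize}
\item[(i)] $\E e^{\eta(1-\eta)C(w)}\le e^{\eta\ell}$ for $0<\eta<1$, and $\E C(w)\le\ell$.
\item[(ii)] There is $Y\sim\gamma$ such that $X\le Y$ and $\E\sum_j(\sqrt{Y_j}-\sqrt{X_j})^2\le\ell$. For $0<\tau<1$, the law of $(1-\tau)Y+\tau X$ is within total variation distance $\tau\sqrt{\ell/2}$ of $\gamma$.
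\end{itemize}
\end{lemma}
\begin{proof}
(i) Condition on $X_1,\dots,X_{j-1}$ and drop the index $j$. Almost everywhere on $\{S>0\}$,
\[
-\frac d{dy}\big(e^{-\eta y}S^{1-\eta}\big)=fe^{-y}\cdot f^{-\eta}\,w^{-\eta}\big(1-\eta(1-w)\big).
\]
The left side integrates to one. With $\rho=1-w$,
\[
-\eta\ln w+\ln(1-\eta\rho)=\sum_{k\ge2}(\eta-\eta^k)\frac{\rho^k}k\ge\eta(1-\eta)c(w).
\]
So the conditional expectation of $f_j(X_j)^{-\eta}e^{\eta(1-\eta)c(w_j)}$ is at most one. Iterating over $j$ and using $\prod_jf_j(X_j)=e^\ell$ proves the first claim. Jensen's inequality and $\eta\downarrow0$ give the second.

(ii) Put $Y_j=-\ln S_j(X_j)$. Given the past, $Y_j$ is standard exponential, so $Y\sim\gamma$. The function $-\ln S_j$ has derivative $1/w_j(y)\ge1$ almost everywhere. Its inverse $T_j$ is therefore increasing and $1$-Lipschitz, with $T_j(0)=0$, $X_j=T_j(Y_j)$ and $T_j'(Y_j)=w_j$ almost surely. In particular $X\le Y$.

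For a standard exponential $Y_j$ and bounded $G$ we have $\E\int_0^{Y_j}G(y)dy=\E G(Y_j)$. The triangle inequality in $L^2[0,Y_j]$ and \eqref{eq:c} now give
\[
\E\big(\sqrt{Y_j}-\sqrt{X_j}\big)^2\le\E\int_0^{Y_j}\Big(1-\sqrt{T_j'(y)}\Big)^2dy=\E(1-\sqrt{w_j})^2\le\E c(w_j).
\]
Summing over $j$ and using (i) proves the first estimate.

Let $J(y)=(1-\tau)y+\tau T_j(y)$. Given the past, the relative entropy of $J(Y_j)$ with respect to the standard exponential law is the conditional expectation of $J(Y_j)-Y_j-\ln J'(Y_j)$. By the same identity, it equals the conditional expectation of
\[
c(J'(Y_j))=c\big(1-\tau(1-w_j)\big)\le\tau^2c(w_j).
\]
By the chain rule, the relative entropy of $(1-\tau)Y+\tau X$ with respect to $\gamma$ is at most $\tau^2\ell$. Pinsker's inequality completes the proof.
\end{proof}

\section{Finite sample guarantee for the credible bound}
We use Lemma \ref{lem:lower} twice, first for the data $U$ and then for the posterior variables $V$.

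\subsection{Reweighting a Misleading Sample}
Conditioning $U$ on a lower set makes the observations too small. The weight vector removes this bias for all monotone $\varphi$ at once. The construction combines the tangent sequences of decoupling theory \cite{PG} with the martingale property of product-limit estimators.

\begin{lemma}\label{lem:mean}
Let $\A$ be a lower set of positive measure, let $U\sim\gamma(\cdot|\A)$, and let $w$ be its weight vector. Given $U$, let $V_1,\dots,V_n\ge0$ be independent, where the law of $V_j$ depends only on $w_j$ and has mean $w_j$. Then $\E W_0(U,V)\ge0$.
\end{lemma}
\begin{proof}
For $0\le j\le n$ define a random product law $\mathbb Q^j$ as follows. Suppose that exactly $k$ observations of component $i$ have index at most $j$. Then the $i$th factor has the first $k$ atoms of the $i$th factor of $\PP^{V/r}$, and its remaining mass is distributed as $t_{ik}$ plus a standard exponential variable. Here $t_{i0}=0$. We have $\Psi(\mathbb Q^0)=p$ and $\Psi(\mathbb Q^n)\le\Psi(\PP^{V/r})$. It suffices to show that $\Psi(\mathbb Q^j)$ is a submartingale.

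Fix $j=(i,k)$ and condition on $(U_l,V_l)_{l<j}$. Step $j$ changes only the remaining mass of factor $i$. Measured from $t_{i,k-1}$ and normalized, this mass is standard exponential before the step. After the step it has an atom of size $1-e^{-V_j/r_j}$ at $T=U_j/r_j$, and the rest is distributed as $T$ plus a standard exponential variable.

The conditional survival function of $T$ is $\bar S(y)=S_j(r_jy)$. Let $\bar f=-\bar S'$ be its density. By \eqref{eq:w}, $w_j/r_j=\bar S(T)/\bar f(T)$. Since $e^{-V_j/r_j}\ge1-V_j/r_j$, the expected normalized mass above any $z\ge0$ after the step is at least
\[
\bar S(z)+\int_0^z\big(\bar f(y)-\bar S(y)\big)e^{y-z}dy
=\bar S(z)-e^{-z}\big[\bar S(y)e^y\big]_0^z=e^{-z}.
\]
So the conditional mean of the new factor stochastically dominates the old factor. The functional $\Psi$ is affine and stochastically nondecreasing in each factor, which proves the claim.
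\end{proof}

\subsection{Upper Tail of the Posterior}
Lemma \ref{lem:mean} concerns a mean. To reach a quantile we must exclude the possibility that this mean comes from rare large values. Put $m=\kappa/4$. For $w\in(0,1]^n$ define the upper and lower scales
\[
\mu(U)=\|W_0(U,\cdot)_+\|_{L^m(\gamma)},\qquad
\nu(U,w)=\sup\big\{t:\gamma\{V:W_0(U,wV)\le-t\}\ge\tfrac18\big\}.
\]
Then $\mu$ is nondecreasing in $U$, $\nu$ is nonincreasing in $U$, and
\begin{equation}\label{eq:nu}
\gamma\{W_0(U,wV)<-\nu(U,w)\}\le\tfrac18\le\gamma\{W_0(U,wV)\le-\nu(U,w)\}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $m\ge2$. If $\gamma\{V:W_\kappa(U,wV)\ge0\}\le1/8$, then $\nu(U,w)>0$ and
\[
\mu(U)\le5\sqrt m\,\nu(U,w).
\]
\end{lemma}
\begin{proof}
Fix $U$ and $w$, and write $\nu=\nu(U,w)$. Since $W_0(wV)<0$ with probability at least $7/8$, we have $\nu>0$.

Let $t>0$, and suppose that the lower set $\A=\{V:W_0(wV)\ge t\}$ has measure $e^{-\ell}>0$. The hypothesis gives $\ell\ge\ln8$. Take $X\le Y$ from Lemma \ref{lem:lower}, and put $\tau=1/(3\sqrt\ell)$ and $Z=(1-\tau)Y+\tau X$. Consider the events
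\[
\{W_\kappa(wZ)\ge0\},\qquad\{W_\kappa(wY)<-\nu\},\qquad\Big\{\sum_j\big(\sqrt{Y_j}-\sqrt{X_j}\big)^2>2\ell\Big\}.
\]
Their probabilities are at most $\frac18+\frac1{3\sqrt2}$, $\frac18$ and $\frac12$, by the total variation bound, \eqref{eq:nu} and Markov's inequality. These numbers sum to less than one. Choose an outcome with $X\in\A$ outside all three events. Lemma \ref{lem:conc}, with $y=wY$, $y'=wX$ and $M=2\ell/\kappa$, gives $0>-\nu+\tau e^{-2\ell/\kappa}t$. Hence
\[
t\le H(\ell):=3\nu\sqrt\ell\,e^{\ell/(2m)}.
\]
As $t$ was arbitrary, $W_0(wV)_+$ is stochastically dominated by $H$ evaluated at a standard exponential variable. Since $W_0(V)\le W_0(wV)$,
\[
\mu^m\le(3\nu)^m\int_0^\infty\ell^{m/2}e^{-\ell/2}d\ell=(3\nu)^m2^{m/2+1}\Gamma(m/2+1)\le2(3\nu\sqrt m)^m .
\]
We used $\Gamma(z+1)\le z^z$ for $z\ge1$. Finally, $3\cdot2^{1/m}\le5$.
\end{proof}

\subsection{The Guarantee}
\begin{theorem}\label{thm:main}
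Suppose that Assumptions \ref{a1} and \ref{a2} hold and $s>64$. For every $\alpha\in(0,1)$,
\[
\Pr(q_\alpha<p)\le\Pr(K\le\alpha)\le\Delta_1(s,\alpha):=s^{\sqrt s}\,\alpha^{1-8/\sqrt s}.
\]
\end{theorem}
\begin{proof}
We may assume $\alpha\le1/8$, since otherwise $\Delta_1>1$. Note that $m>15$.

\emph{Step 1: a single scale.} We show that for every $\sigma>0$,
\begin{equation}\label{eq:scale}
\gamma\{U:K(U)\le\alpha,\ \sigma\le\mu(U)\le2\sigma\}\le(88\sqrt m)^{\sqrt m}\,\alpha^{1-3/\sqrt m}.
\end{equation}
Put $\eta=1/\sqrt m$, $\theta=\eta(1-\eta)$ and $\chi=\theta/(1+\theta)$. Then
\begin{equation}\label{eq:chi}
\chi-\frac1m\ge\eta\,\frac{1-\eta}{1+\eta}-\eta^2\ge\eta(1-3\eta)>0 .
\end{equation}
Call $w\in(0,1]^n$ \emph{admissible} if $e^{\theta C(w)}\alpha^\chi\le1/8$. If $K(U)\le\alpha$ and $w$ is admissible, then H\"older's inequality and Lemma \ref{lem:dens}(i) give $\gamma\{W_\kappa(U,wV)\ge0\}\le1/8$. By Lemma \ref{lem:tail} and \eqref{eq:nu}, the set in \eqref{eq:scale} is therefore contained in
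\[
\A=\Big\{U:\ K(U)\le\alpha,\ \ \mu(U)\le2\sigma,\ \ \int W_0(U,wV)_-\,d\gamma(V)\ge\frac{\sigma}{40\sqrt m}\ \text{ for all admissible }w\Big\}.
\]
Each of the three conditions is preserved when $U$ decreases. By continuity, the last one needs to be checked only for countably many $w$. So $\A$ is a lower set, and we may assume $\gamma(\A)>0$.

Draw $U\sim\gamma(\cdot|\A)$ with weight vector $w$, and draw $V\sim\gamma$ independently. Put
\[
B=\gamma(\A)^{-\eta}\alpha^{\chi-1/m}.
\]
For $U\in\A$, the function $W_0(U,\cdot)_+$ vanishes outside a set of measure at most $\alpha$. H\"older's inequality with three factors, Lemma \ref{lem:dens}(i) and Lemma \ref{lem:lower}(i) give
\[
\E W_0(U,wV)_+\le\E\big[e^{\theta C(w)}\big]\cdot2\sigma\cdot\alpha^{\chi-1/m}\le2\sigma B .
\]
By Markov's inequality, $w$ is inadmissible with probability at most $8\alpha^\chi\gamma(\A)^{-\eta}\le8B$. Hence
\[
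\E W_0(U,wV)_-\ge(1-8B)\frac\sigma{40\sqrt m}.
\]
By Lemma \ref{lem:mean}, the first expectation is at least the second. This forces $B\ge1/(88\sqrt m)$. Solving for $\gamma(\A)$ and using \eqref{eq:chi} proves \eqref{eq:scale}.

\emph{Step 2: comparing the upper and lower scales.} Write $\nu(U)=\nu(U,(1,\dots,1))$. Let $\sigma\ge0$ and $\sigma'>0$, and suppose that the lower set $\A=\{\mu\le\sigma,\ \nu\ge\sigma'\}$ has positive measure. We show that
\begin{equation}\label{eq:two}
\sigma'\le64\,\sigma\,\gamma(\A)^{-13}.
\end{equation}
Draw $U\sim\gamma(\cdot|\A)$ with weight vector $w$. Given $U$, draw $V$ from the law in Lemma \ref{lem:dens}(ii), with density $\zeta$. By H\"older's and Jensen's inequalities,
\[
\E[W_0(U,V)_+\mid U]\le\|\zeta\|_{L^{m/(m-1)}(\gamma)}\,\mu(U)\le\Big(\int\zeta^2d\gamma\Big)^{1/m}\sigma\le e^{C(w)/4}\sigma .
\]
Lemma \ref{lem:lower}(i) with $\eta=1/2$ gives $\E W_0(U,V)_+\le\sigma\gamma(\A)^{-1/2}$.

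For $U\in\A$, the set $\mathcal B=\{V:W_0(U,V)\le-\sigma'\}$ has $\gamma(\mathcal B)\ge1/8$. The Cauchy--Schwarz inequality gives
\[
\int_{\mathcal B}\zeta\,d\gamma\ge\frac{\gamma(\mathcal B)^2}{\int\zeta^{-1}d\gamma}\ge\frac{e^{-12C(w)}}{64}.
\]
Since $\E C(w)\le-\ln\gamma(\A)$, Jensen's inequality yields $\E W_0(U,V)_-\ge\sigma'\gamma(\A)^{12}/64$. Lemma \ref{lem:mean} now gives \eqref{eq:two}.

\emph{Step 3: counting scales.} Choose $\sigma_0\ge0$ with $\gamma\{\mu<\sigma_0\}\le\alpha\le\gamma\{\mu\le\sigma_0\}$. Suppose that $\sigma'>0$ and $\gamma\{\nu\ge\sigma'\}\ge\alpha$. By Harris' inequality, $\{\mu\le\sigma_0,\ \nu\ge\sigma'\}$ has measure at least $\alpha^2$, so \eqref{eq:two} gives $\sigma'\le64\sigma_0\alpha^{-26}$. Consequently
\[
\gamma\{\nu>64\sigma_0\alpha^{-26}\}\le\alpha .
\]
Discard this event and the event $\{\mu<\sigma_0\}$. By Lemma \ref{lem:tail}, every remaining $U$ with $K(U)\le\alpha$ has $\nu(U)>0$, which forces $\sigma_0>0$, and satisfies
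\[
\sigma_0\le\mu(U)\le5\sqrt m\,\nu(U)\le320\sqrt m\,\alpha^{-26}\sigma_0 .
\]
This range is covered by $J\le1+\log_2(320\sqrt m\,\alpha^{-26})$ intervals of the form $[\sigma,2\sigma]$. By \eqref{eq:scale} and $\sqrt m=\sqrt\kappa/2$,
\[
\Pr(K\le\alpha)\le2\alpha+J\,(44\sqrt\kappa)^{\sqrt\kappa/2}\alpha^{1-6/\sqrt\kappa}.
\]
From $\ln(1/\alpha)\le e^{-1}\sqrt\kappa\,\alpha^{-1/\sqrt\kappa}$ and $\kappa>63$ we obtain $J+2\le16\sqrt\kappa\,\alpha^{-1/\sqrt\kappa}$. Thus
\[
\Pr(K\le\alpha)\le16\sqrt s\,(44\sqrt s)^{\sqrt s/2}\,\alpha^{1-7/\sqrt\kappa}.
\]
For $s>64$ we have $16\sqrt s\le s^{\sqrt s/4}$, $44\sqrt s\le s^{3/2}$ and $7/\sqrt\kappa\le8/\sqrt s$. The theorem follows.
\end{proof}

\begin{remark}
For each $\delta\in(0,1)$, the single prior with $s=64/\delta^2$ has error $O_\delta(\alpha^{1-\delta})$ at all levels. If the prior may depend on the level, put $L=\ln(1/\alpha)$ and $s=L/\ln L$. For small $\alpha$ the error is then at most $\alpha\exp(9\sqrt{L\ln L})=\alpha^{1-o(1)}$.
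\end{remark}

\section{Ambiguity sets with a dimension-free radius}
In the coordinates $\ln\lambda_j$, the posterior density is proportional to $\exp(-C((r+\kappa)\lambda))$. Its highest density regions are the compact sets
\[
\Theta(R)=\{\lambda\in(0,\infty)^n:C((r+\kappa)\lambda)\le R\}.
\]
We use the ambiguity set $\mathcal P(R)=\{\PP^\lambda:\lambda\in\Theta(R)\}$. The quadratic approximation of $\Theta(R)$ at the mode is an ellipsoid of the type used in \cite{CMJ}, with radius $\sqrt{2R}$. For fixed $R$, the posterior mass of $\Theta(R)$ tends to zero as $n$ grows. The set nevertheless protects each fixed monotone constraint.

\begin{theorem}\label{thm:amb}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, $s>9$ and $R\ge1$. With $\eta=\sqrt{2/(s-1)}$,
\[
\Pr\Big(\max_{\PP\in\mathcal P(R)}\Psi(\PP)<p\Big)\le\Delta_2(s,R):=3\,s^{1/(2\eta)}\,e^{-(1/2-\eta)(R-1)}.
\]
\end{theorem}
\begin{proof}
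With $w$ ranging over $(0,1]^n$, define
\[
\bar\mu(U)=\sup_we^{-2C(w)/\kappa}W_0(U,w)_+,\qquad\bar\nu(U)=-\kappa\max_{C(w)\le R-1}W_0(U,w).
\]
Then $\bar\mu$ is nondecreasing and $\bar\nu$ is nonincreasing in $U$.

We first show that on the failure event, $\bar\nu>0$ and $\bar\mu\le\bar\nu$. On this event $W_0(y)\le W_\kappa(y)<0$ whenever $C(y)\le R$, so $\bar\nu>0$. Let $y$ attain the maximum in the definition of $\bar\nu$. For any $w\in(0,1]^n$ put $y'=\min(y,w)$ and $\tau=1/(1+C(w))$. Convexity of $C$ and the bound $C(y')\le C(y)+C(w)$ give $C((1-\tau)y+\tau y')\le R$. By \eqref{eq:c}, Lemma \ref{lem:conc} applies with $M=C(w)/\kappa$. It gives $0>-\bar\nu/\kappa+\tau e^{-M}W_0(w)$, and so
\[
W_0(w)\le\bar\nu\,\frac{1+C(w)}\kappa\,e^{C(w)/\kappa}\le\bar\nu\,e^{2C(w)/\kappa}.
\]
This proves $\bar\mu\le\bar\nu$.

Next fix $\sigma>0$, and suppose that the lower set $\A=\{\bar\mu\le\sigma\le\bar\nu\}$ has positive measure. Draw $U\sim\gamma(\cdot|\A)$ with weight vector $w$, and write $C=C(w)$. Lemma \ref{lem:mean} with $V=w$ gives
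\[
0\le-\frac\sigma\kappa\Pr(C\le R-1)+\sigma\,\E\big[e^{2C/\kappa}\,\mathbb I\{C>R-1\}\big].
\]
Since $2/\kappa=\eta^2$ and $\eta<1/2$, Lemma \ref{lem:lower}(i) yields
\[
1\le s\,\E\big[e^{\eta^2C}\,\mathbb I\{C>R-1\}\big]\le s\,e^{-\eta(1-2\eta)(R-1)}\gamma(\A)^{-\eta}.
\]
So $\gamma(\A)\le\beta:=s^{1/\eta}e^{-(1-2\eta)(R-1)}$, and we may assume $\beta<1$. By Harris' inequality,
\[
\gamma\{\bar\mu\le\sigma\}\,\gamma\{\bar\nu\ge\sigma\}\le\beta\qquad\text{for all }\sigma>0 .
\]
Let $\sigma_*=\inf\{\sigma>0:\gamma\{\bar\nu\ge\sigma\}\le\sqrt\beta\}$. Then each of the events $\{\bar\nu>\sigma_*\}$ and $\{\bar\mu<\sigma_*\}$ has probability at most $\sqrt\beta$. Outside them, failure implies $\bar\mu=\bar\nu=\sigma_*>0$, which has probability at most $\beta$. The total is at most $3\sqrt\beta=\Delta_2(s,R)$.
\end{proof}

\section{Construction of the data-driven uncertainty set}
Theorems \ref{thm:main} and \ref{thm:amb} concern a constraint fixed before sampling. Passing through an uncertainty set extends the guarantee to decisions computed from the same data.

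Assume in this section that $\tilde\xi_i\in[a_i,b_i]$ with known finite endpoints. For $v\in\mathbb R^d$, let $\Pi^v$ and $\mathcal P^v(R)$ be the posterior and the ambiguity set obtained after reversing the order of every component with $v_i<0$. The prior mass then sits at $b_i$ if $v_i\ge0$ and at $a_i$ otherwise.

\begin{algo}\label{algo}
\emph{Input:} the samples, a risk level $\epsilon\in(0,1)$, and nonempty compact convex sets $\Xi_1\subseteq\dots\subseteq\Xi_J$ chosen before sampling, with $\Xi_J\supseteq\prod_i[a_i,b_i]$. Fix one of the following tests in advance.
\begin{itemize}
\item[(a)] For $s>64$ and $\alpha\in(0,1)$, a set $\Xi$ passes if $\Pi^v\big\{\PP:\PP(v^T\tilde\xi>\delta^*(v|\Xi))>\epsilon\big\}\le\alpha$ for every $v$.
\item[(b)] For $s>9$ and $R\ge1$, a set $\Xi$ passes if $\PP(v^T\tilde\xi>\delta^*(v|\Xi))\le\epsilon$ for every $v$ and every $\PP\in\mathcal P^v(R)$.
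\end{itemize}
\emph{Output:} the first set $\hat\Xi$ in the list that passes. The set $\Xi_J$ always passes.
\end{algo}

The candidate sets may encode any prior knowledge. A poor choice makes the output more conservative but does not affect the guarantee.

\begin{theorem}\label{thm:set}
Suppose that Assumption \ref{a1} holds with known bounded supports. There is an event of probability at least $1-\Delta_1(s,\alpha)$ under test (a), or $1-\Delta_2(s,R)$ under test (b), on which $\hat\Xi$ satisfies \eqref{eq:imply} for every $x$ and every $g$ such that $g(\cdot,x)$ is finite and concave on $\mathbb R^d$. These bounds depend on neither $d$ nor $J$.
\end{theorem}
\begin{proof}
Call $\Xi$ \emph{safe} if $\PP^c(v^T\tilde\xi>\delta^*(v|\Xi))\le\epsilon$ for all $v$. A safe set satisfies \eqref{eq:imply}, by the separation argument of \cite[Theorem 1]{BGK}. Indeed, if the open convex set $\{g(\cdot,x)>0\}$ misses $\Xi$, then it lies in a halfspace $\{\xi:v^T\xi>\delta^*(v|\Xi)\}$.

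If every candidate is safe, there is nothing to prove. Otherwise let $\Xi_*$ be the last unsafe candidate, and let $v_*$ be a direction that witnesses this. Neither depends on the sample. After the sign changes, $\varphi=\mathbb I\{v_*^T\xi>\delta^*(v_*|\Xi_*)\}$ satisfies Assumption \ref{a2}, and $p>\epsilon$.

If $\hat\Xi$ is unsafe, then $\hat\Xi\subseteq\Xi_*$, so $\Xi_*$ also passes. Under (a) this implies $K\le\alpha$ for this $\varphi$. Under (b) it implies $\max_{\mathcal P^{v_*}(R)}\Psi<p$. Apply Theorem \ref{thm:main} or Theorem \ref{thm:amb}.
\end{proof}

Theorem \ref{thm:set} is a statistical statement. We make no claim about the computational cost of checking all directions $v$.

\section{Accuracy and applications}
\subsection{Conservatism and Sharpness}
The guarantee does not come from an uninformative bound. Let $N=\min_iN_i$, and let $p_s$ be the value of $\Psi$ under the marginals
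\[
\bar\PP_i=\frac{N_i\PP_i^c+s\delta_{b_i}}{N_i+s}.
\]

\begin{proposition}\label{prop:acc}
Under Assumptions \ref{a1} and \ref{a2}, for $s\ge1$,
\[
\E q_\alpha\le p_s+\sqrt{\frac{2p_s}{\alpha(N+s)}} .
\]
\end{proposition}
\begin{proof}
Take expectations over both the sample and the weights in \eqref{eq:post}, so that $\E\PP_i=\bar\PP_i$. Let $f\in L^2(\bar\PP_i)$ have mean zero. The expected posterior variance of $\int f\,d\PP_i$ is at most $\|f\|_2^2/(N_i+s+1)$. The variance of its posterior mean is at most $\|f\|_2^2/(N_i+s)$.

So the map $f\mapsto\int f\,d\PP_i$ preserves constants and means, and on centered functions its squared norm is at most $2/(N+s)\le1$. The tensor product of these maps sends the Hoeffding components of $\varphi$ to orthogonal random variables. Therefore
\[
\E(\Psi(\PP)-p_s)^2\le\frac2{N+s}\,\mathrm{Var}_{\otimes_i\bar\PP_i}(\varphi)\le\frac{2p_s}{N+s}.
\]
Chebyshev's inequality gives $q_\alpha\le p_s+\big(\alpha^{-1}\int(\Psi-p_s)^2d\Pi\big)^{1/2}$. Take expectations and apply Jensen's inequality.
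\end{proof}

The next result shows that the limiting exponent in Theorem \ref{thm:main} is optimal and that the choice of prior matters.

\begin{proposition}\label{prop:sharp}
Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] For every $s>0$, the supremum of $\Pr(q_\alpha<p)$ over all models satisfying Assumptions \ref{a1} and \ref{a2} is at least $\alpha$.
\item[(ii)] For $0<s<1$, this supremum equals one, even for Bernoulli marginals and a linear constraint. The same holds if \eqref{eq:post} is replaced by the posterior under independent uniform priors on the Bernoulli parameters.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Take $d=1$, a Bernoulli$(1/2)$ marginal, $b_1=1$ and $\varphi=\mathbb I\{\xi>0\}$. With $k$ observed ones, the posterior of $\Psi$ is $\mathrm{Beta}(k+s,N-k)$. The normal approximations of the beta and binomial laws give $\Pr(q_\alpha<1/2)\to\alpha$ as $N\to\infty$.

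(ii) Take Bernoulli$(\theta)$ marginals, $b_i=1$, $N_i=1$, and the constraint $\sum_i\xi_i\le d-1$. Then $p=\theta^d$ and $\Psi=\prod_i\theta_i'$, where the posterior draws $\theta_i'$ are i.i.d.\ once we average over the sample. Under \eqref{eq:post}, $\E\ln\theta_i'=-(1-\theta)/s$. Under the uniform prior, $\E\ln\theta_i'\le-1/2$. In both cases $\E\ln\theta_i'<\ln\theta$ for $\theta<1$ close to one. By the law of large numbers, $\E\,\Pi(\Psi>p/2)\to0$ as $d\to\infty$. Hence $\Pr(q_\alpha<p)\to1$.
\end{proof}

\subsection{Examples}
\begin{example}[Portfolio losses]
Let $d$ assets have independent Bernoulli$(1/2)$ losses, each observed $N$ times, and take $b_i=1$. For the constraint $\sum_i\xi_i\le d/2+z\sqrt d/2$, the true violation probability tends to $1-\Phi(z)$, where $\Phi$ is the standard normal distribution function. Fix $s$ and $\alpha$, and let $\sqrt d\ll N\ll d$. The prior shifts the expected total loss by $O(d/N)=o(\sqrt d)$. So Proposition \ref{prop:acc} gives $\limsup\E q_\alpha\le1-\Phi(z)$, while Theorem \ref{thm:main} holds throughout.

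In contrast, a product of marginal intervals of half-width at least a constant times $N^{-1/2}$ about the sample frequencies allows a shift of order at least $d/\sqrt N\gg\sqrt d$. Its worst-case violation probability tends to one.
\end{example}

\begin{example}[System reliability]
Let $\varphi$ be the failure indicator of a coherent system with independent components, and suppose that component $i$ failed in $k_i$ of $N_i$ tests. The posterior failure probabilities are independent $\mathrm{Beta}(k_i+s,N_i-k_i)$ variables, equal to one if $k_i=N_i$. Propagating them through the system gives $q_\alpha$. For $s>64$, Theorem \ref{thm:main} turns $q_\alpha$ into a confidence limit whose guaranteed level is the same for all system sizes and structures. The limits in \cite{MS} for this problem are asymptotic.
\end{example}

\begin{example}[Queue]
In the single-server queue of \cite[Section 6.2]{CMJ}, a customer's waiting time increases with the service times and decreases with the interarrival times. Theorems \ref{thm:main} and \ref{thm:amb} therefore bound the probability that it exceeds a fixed threshold, for arbitrary independent input laws and any number of customers. Assumption \ref{a1} requires a separate sample for each input. If several inputs share a law, its observations must be divided among them.
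\end{example}

\section{Conclusion}
For monotone chance constraints with independent marginals, a constant amount of worst-case prior mass gives Bayesian credible bounds a finite sample guarantee that is uniform in the dimension and the sample sizes. The exponent of the error can be made arbitrarily close to the optimal one. Under the same assumptions, an ambiguity set of dimension-free radius suffices. For bounded supports, both results yield uncertainty sets that protect all decisions under concave constraints.

Three questions remain open. We do not know whether $s=1$ already gives error at most $\alpha$ for $\alpha\le1/2$. We do not know whether the factor $1/2$ in the exponent of Theorem \ref{thm:amb} can be removed. Finally, our proof uses that the violation probability is affine in each marginal, so the copula models of \cite{CMJ} need a different argument.

\end{document}
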